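\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\inte}{int}
\newcommand{\Sp}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^\top}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{How Little Is Needed to Test the Spherical Convexity of
Non-Homogeneous Quadratic Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolton and N\'emeth found necessary conditions, sufficient conditions and
characterizations for the spherical convexity of a non-homogeneous quadratic
function on the part of the sphere inside a proper cone. We give short proofs
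of these results, starting from the definition. Their characterizations reduce
to a half-angle formula and an orthogonal decomposition. Their spectral
necessary condition is obtained without the Perron--Frobenius theorem. Their
spectral sufficient condition follows from a one-line estimate, which removes a
factor $\sqrt n$, gives the best constant, and also covers their results on
Z-matrices and diagonal matrices with a repeated least entry.
\end{abstract}

\section{Introduction}

The starting point of this note is the paper \cite{BN} of Bolton and N\'emeth.
They ask when
\[f(x)=\ip{Ax}{x}+\ip{b}{x}+c\]
is geodesically convex on the unit vectors interior to a proper cone
$K\subseteq\R^n$. Ferreira and N\'emeth \cite{FN} had treated $b=0$, and
Ferreira, N\'emeth and Zhu \cite{FNZ} had studied the analogous question in
hyperbolic space. On the positive orthant, with $n\ge3$, only constant functions
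are spherically convex when $b=0$ \cite[Theorem 1]{FN}. The surprise in
\cite{BN} is that every symmetric $A$ becomes admissible once the components of
$b$ are negative enough.

The main theorem of \cite{BN} is its Theorem 1, a list of six conditions. It is
complemented by the characterizations in Theorems 2 and 3 and Corollary 1 of
that paper. We know of no proofs of these results other than the original ones.
There are two reasons to look for simpler arguments.
\begin{enumerate}
\item The original proofs rest on a general criterion quoted from \cite{FN}, on
the Perron--Frobenius theorem, and on several pages of limits and eigenvector
computations.
\item The sufficient condition in the main theorem loses a factor $\sqrt n$,
and special classes of matrices require separate arguments.
\end{enumerate}

We prove all these results, some in a stronger form, using only elementary
calculus and the spectral theorem. The simplifications are the following.
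\begin{enumerate}
\item For the sufficient condition, \cite{BN} selects one large coordinate of a
unit vector and discards the others. We apply the Cauchy inequality to the
columns of $A-\lmin(A)I$. This takes one line and gives the best constant. It
also yields the results on Z-matrices and diagonal matrices without passing
through copositivity.
\item For the spectral necessary condition, taking absolute values in a
maximizer of $\ip{Ax}{x}$ replaces the Perron--Frobenius theorem.
\item The three characterizations come from three expressions for one minimum,
each of which can be read off directly. We need no first-order convexity
criterion, L'H\^opital rule, subsequences, inverse matrix or case analysis of
eigenvectors.
\item The examples in which $b$ has a positive component
\cite[Theorem 6]{BN} reduce to Bessel's inequality and the factorization of a
cubic.
\end{enumerate}

Several ingredients are not new. The second-derivative test in
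Proposition~\ref{prop:test} is part of \cite[Proposition 2]{BN} and goes back to
\cite{FIN14,FN}; we prove it directly. Items (i)--(iv) of the main theorem were
already immediate consequences of this test, and we claim no simplification for
them. We use the same test vectors as \cite{BN}, which for $b=0$ occur in
\cite{FN}. Testing two extreme eigenvectors in item (v) is also an idea of
\cite{BN}, and the absolute value argument is a classical device for symmetric
matrices.

The material is arranged in four further sections.
\begin{itemize}
\item[-] Section 2 fixes the notation.
\item[-] Section 3 recalls spherical convexity and proves the second-derivative
test.
\item[-] Section 4 proves the main theorem, then the characterizations, and then
the results for special matrices.
\item[-] Section 5 discusses sharpness and what remains open.
\end{itemize}

\section{Basic terminology}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $e^1,\dots,e^n$ for the standard
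basis of $\R^n$, $\R^n_+$ for the nonnegative orthant and $\Sp$ for the unit
sphere of $\R^n$. For $x\in\Sp$, the matrices $Q_x=xx\tp$ and $P_x=I-Q_x$ are the
orthogonal projections onto $\R x$ and onto the hyperplane $x^\perp$.

For $\alpha\in\R$ put $\alpha^+=\max(\alpha,0)$. For $z\in\R^n$ put
$z_+=(z_1^+,\dots,z_n^+)\tp$ and $z_-=(-z)_+$. The Cauchy inequality gives
\begin{equation}\label{eq:cauchy}
\ip{z}{v}\le\ip{z_+}{v}\le\|z_+\|\qquad\text{for all }v\in\Sp\cap\R^n_+.
\end{equation}

A cone $K\subseteq\R^n$ is \emph{proper} if it is closed and convex, has
nonempty interior and contains no line. Its \emph{polar} is
$K^\perp=\{z\in\R^n:\ip{z}{v}\le0\text{ for all }v\in K\}$. A \emph{Z-matrix} is
a square matrix with no positive entry off the diagonal.

For a symmetric matrix $A=(a_{ij})$ with extreme eigenvalues $\lmin(A)$ and
$\lmax(A)$, set
\[
q(z)=\ip{Az}{z},\qquad \sigma=\lmax(A)-\lmin(A),\qquad B=A-\lmin(A)I.
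\]
By the spectral theorem, the minimum and maximum of $q$ on $\Sp$ are $\lmin(A)$
and $\lmax(A)$, and they are attained exactly at the corresponding unit
eigenvectors. The eigenvalues of $B$ lie in $[0,\sigma]$, so
$\|Be^i\|\le\sigma$ for all $i\in[n]$.

\section{Preliminaries on the sphere}

We use the definitions of \cite{FIN13,FIN14}. The unit speed geodesics of $\Sp$
are the curves
\begin{equation}\label{eq:geo}
\gamma(t)=(\cos t)v+(\sin t)u,\qquad u,v\text{ orthonormal},
\end{equation}
and their arcs of length at most $\pi$ are the minimal ones.

For the rest of the paper $K$ is a proper cone, $\mathcal C=\Sp\cap\inte(K)$, and
$f:\mathcal C\to\R$ is given by $f(x)=q(x)+\ip{b}{x}+c$, where $b\in\R^n$ and
$c\in\R$. The function $f$ is \emph{spherically convex} if $f\circ\gamma$ is
convex for every minimal geodesic arc $\gamma$ in $\mathcal C$. Put
\[E(u,v)=2q(u)-2q(v)-\ip{b}{v}.\]

\begin{proposition}\label{prop:test}
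The function $f$ is spherically convex if and only if
\begin{equation}\label{eq:test}
E(u,v)\ge0\qquad\text{for all orthonormal $u,v$ with $v\in K$}.
\end{equation}
The same is true with $\inte(K)$ in place of $K$ in \eqref{eq:test}.
\end{proposition}

\begin{proof}
Along \eqref{eq:geo} the vectors $\gamma',\gamma$ are orthonormal and
$\gamma''=-\gamma$. Hence
\[(f\circ\gamma)''=2q(\gamma')+\ip{2A\gamma+b}{\gamma''}=E(\gamma',\gamma).\]
Every orthonormal pair $u,v$ with $v\in\inte(K)$ occurs as
$\gamma'(0),\gamma(0)$ for a short arc in $\mathcal C$. This proves the version
with $\inte(K)$. The inequality extends to $v\in\Sp\cap K$ by continuity: take
$v^k\in\mathcal C$ with $v^k\to v$, and pair $v^k$ with
$P_{v^k}u/\|P_{v^k}u\|$, which tends to $u$.
\end{proof}

\section{Main results}

We begin with \cite[Theorem 1]{BN}, keeping the numbering of its items. Three
hypotheses are weaker here. In \cite{BN}, item (ii) assumes that $K$ contains
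its dual cone, item (v) assumes that $K=\R^n_+$ and that all entries of $A$ are
positive, and item (vi) assumes that $b_i\le-2\sqrt n\,\sigma$ for all $i$.

\begin{theorem}\label{th:main}
In items (ii)--(iv), let $x,y\in K$ be any orthonormal vectors.
\begin{enumerate}[(i)]
\item For $A=0$, spherical convexity of $f$ is equivalent to $b\in K^\perp$.
\item If $f$ is spherically convex, then
$\ip{Ax}{y}\le-\frac{\sqrt2}{8}\ip{b}{x+y}$.
\item If $f$ is spherically convex, then $\ip{b}{x+y}\le0$. If also
$\R^n_+\subseteq K$, then $b_j+a_{jj}\le\min_i a_{ii}$ for every $j$ with
$a_{jj}>\min_i a_{ii}$.
\item If $f$ is spherically convex, then
$\ip{b}{x+y}\le-4\sqrt2\,\ip{Ax}{y}^+$.
\item If $\R^n_+\subseteq K$, $a_{ij}\ge0$ for all $i\ne j$, and $f$ is
spherically convex, then $\|b_-\|\ge2\sigma$.
\item If $K\subseteq\R^n_+$ and $b_i\le-2\|(Be^i)_+\|$ for all $i\in[n]$, then
$f$ is spherically convex. In particular, it is enough that $b_i\le-2\sigma$ for
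all $i\in[n]$.
\end{enumerate}
When $\R^n_+\subseteq K$, the choice $x=e^i$, $y=e^j$ with $i\ne j$ turns the
inequalities in (ii)--(iv) into
\[
a_{ij}\le-\tfrac{\sqrt2}{8}(b_i+b_j),\qquad b_i+b_j\le0,\qquad
b_i+b_j\le-4\sqrt2\,a_{ij}^+.
\]
\end{theorem}

\begin{proof}
We use \eqref{eq:test} throughout.
\begin{description}
\item[(i)] Here $E(u,v)=-\ip{b}{v}$.

\item[(ii)--(iv)] Since $x$, $y$ and $x+y$ lie in $K$,
\begin{align*}
0&\le\sqrt2\,E\Bigl(\frac{x-y}{\sqrt2},\frac{x+y}{\sqrt2}\Bigr)
   =-4\sqrt2\,\ip{Ax}{y}-\ip{b}{x+y},\\
0&\le E(x,y)+E(y,x)=-\ip{b}{x+y}.
\end{align*}
These are (ii) and the first part of (iii), and together they are (iv). If
$\R^n_+\subseteq K$ and $a_{ii}<a_{jj}$, then $E(e^i,e^j)\ge0$ gives
$b_j\le2(a_{ii}-a_{jj})<a_{ii}-a_{jj}$, which completes (iii).

\item[(v)] We may assume $\sigma>0$. Replacing the coordinates of a vector by
their absolute values preserves its norm and does not decrease $q$. So $q$
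attains its maximum on $\Sp$ at some $v\in\R^n_+$. Let $u$ minimize $q$ on
$\Sp$. Then $u$ and $v$ are eigenvectors for distinct eigenvalues, hence
orthogonal, and \eqref{eq:test} and \eqref{eq:cauchy} give
$2\sigma\le\ip{-b}{v}\le\|b_-\|$.

\item[(vi)] For $u\in\Sp$ and $v\in\Sp\cap\R^n_+$, the bound
$q(u)\ge\lmin(A)$ and \eqref{eq:cauchy} give
\[
q(v)-q(u)\le\ip{Bv}{v}=\sum_{i=1}^n v_i\ip{Be^i}{v}
\le\sum_{i=1}^n v_i\|(Be^i)_+\|\le-\tfrac12\ip{b}{v}.
\]
Thus $E(u,v)\ge0$. The last assertion holds because
$\|(Be^i)_+\|\le\|Be^i\|\le\sigma$.\qedhere
\end{description}
\end{proof}

We turn to the characterizations. Items (i), (ii) and (iii) below are Theorem 2,
Corollary 1 and Theorem 3 of \cite{BN}, the last without the assumption that $A$
is positive definite. The lower limit in (i) is a version of N\'emeth's scalar
derivative \cite{N}. The proof also establishes the identities of
\cite[Proposition 3]{BN}, for every symmetric $A$.

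\begin{theorem}\label{th:char}
Each of the following conditions is equivalent to the spherical convexity of
$f$.
\begin{enumerate}[(i)]
\item For all $x\in\Sp\cap\inte(K)$,
\[
\tfrac12\ip{b}{x}\le
\liminf_{\substack{y\to x\\ y\in\Sp\cap K}}
\frac{\ip{Ay-Ax}{y-x}}{\|y-x\|^2}-q(x).
\]
\item For all $x\in\Sp\cap K$ and all $v\in\Sp\setminus\{x,-x\}$,
\[
\tfrac12\ip{b}{x}\le
\frac{q(v)-2\ip{v}{x}\ip{Av}{x}+(2\ip{v}{x}^2-1)q(x)}{1-\ip{v}{x}^2}.
\]
\item For all $x\in\Sp\cap K$,
\[
\tfrac12\ip{b}{x}\le\lmin\bigl(P_xAP_x+q(r_x)Q_x\bigr)-q(x),
\]
where $r_x$ is an arbitrarily chosen unit vector in $x^\perp$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu(x)=\min\{q(u):u\in\Sp\cap x^\perp\}$. By Proposition~\ref{prop:test},
spherical convexity means that
\begin{equation}\label{eq:mu}
\tfrac12\ip{b}{x}\le\mu(x)-q(x)
\end{equation}
on $\Sp\cap K$, or equivalently on $\Sp\cap\inte(K)$. We show that, for fixed
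$x$, each condition is \eqref{eq:mu}.
\begin{enumerate}[(i)]
\item The points $y\ne x$ of $\Sp$ near $x$ are $y=(\cos2t)x+(\sin2t)u$, with
$t>0$ small and $u\in\Sp\cap x^\perp$ arbitrary. They all lie in $K$, because
$x$ is interior. We have
\[y-x=2\sin t\,\bigl((\cos t)u-(\sin t)x\bigr),\]
so the quotient equals $q\bigl((\cos t)u-(\sin t)x\bigr)$. As $t\to0$, this
tends to $q(u)$ uniformly in $u$. Hence the lower limit is $\mu(x)$.

\item Put $u=(v-\ip{v}{x}x)/\sqrt{1-\ip{v}{x}^2}$. Expanding $q(u)$ shows that
the right-hand side is $q(u)-q(x)$. As $v$ varies, $u$ runs through
$\Sp\cap x^\perp$.

\item The matrix is block diagonal with respect to $\R^n=x^\perp\oplus\R x$. The
quadratic form of the first block is the restriction of $q$ to $x^\perp$, so its
least eigenvalue is $\mu(x)$. The second block is the number $q(r_x)\ge\mu(x)$.
Hence the least eigenvalue of the matrix is $\mu(x)$.\qedhere
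\end{enumerate}
\end{proof}

For Z-matrices the bound in Theorem~\ref{th:main}(vi) takes a simpler form. The
next statement contains Corollaries 2 and 3 of \cite{BN}, and it extends
Theorem 5 of that paper from diagonal matrices to Z-matrices.

\begin{corollary}\label{cor:z}
Let $K=\R^n_+$ and let $A$ be a Z-matrix. The condition
\[b_i\le2[\lmin(A)-a_{ii}]\qquad\text{for all }i\in[n]\]
is sufficient for the spherical convexity of $f$. It is also necessary if
$\lmin(A)$ is a multiple eigenvalue.
\end{corollary}

\begin{proof}
Here $(Be^i)_+=[a_{ii}-\lmin(A)]e^i$, so sufficiency is
Theorem~\ref{th:main}(vi). If the eigenspace of $\lmin(A)$ has dimension at
least two, then it contains a unit vector $u$ orthogonal to $e^i$, and
$E(u,e^i)\ge0$ is the stated inequality.
\end{proof}

The last result is \cite[Theorem 6]{BN}, which allows one component of $b$ to be
positive. The reduction to one variable follows \cite{BN}. Bessel's inequality
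replaces the trigonometric lemma used there, and a factorization replaces the
final maximization.

\begin{theorem}\label{th:pos}
Let $K=\R^n_+$, $m\in[n]$, $\delta>0$ and $\beta=\sqrt{6\sqrt3-9}$. Let $A$ be
diagonal, with $a_{ii}=a_{mm}+\delta$ for all $i\ne m$. If $b_m\le2\delta$ and
$b_i\le-2\beta\delta$ for all $i\ne m$, then $f$ is spherically convex.
\end{theorem}

\begin{proof}
Let $u,v$ be orthonormal with $v\in\R^n_+$, and put $s=v_m\in[0,1]$. Bessel's
inequality for $e^m$ gives $u_m^2+s^2\le1$, so
$q(u)-q(v)=\delta(s^2-u_m^2)\ge\delta(2s^2-1)$. Also
$\sum_{i\ne m}v_i\ge\sqrt{1-s^2}$. Therefore
\[\frac{E(u,v)}{2\delta}\ge\beta\sqrt{1-s^2}-(1-s)(1+2s).\]
The right-hand side is nonnegative, because
\[
\beta^2(1-s^2)-(1-s)^2(1+2s)^2=(1-s)(2s+1-\sqrt3)^2(s+\sqrt3-1)\ge0.\qedhere
\]
\end{proof}

\section{Final remarks}

All the proofs above come down to the sign of $E(u,v)$ on orthonormal pairs. We
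close with three observations for $K=\R^n_+$.
\begin{enumerate}
\item The constant in Theorem~\ref{th:main}(v) is best possible, even for
matrices with positive entries. Let $A=ww\tp$, where $w$ is a unit vector with
positive coordinates. Then $\sigma=1$ and $\|(Be^i)_+\|=w_i$. By item (vi), the
vector $b=-2w$ gives a spherically convex function, and $\|b_-\|=2\sigma$.

\item The constant in the condition $b_i\le-2\sigma$ of
Theorem~\ref{th:main}(vi) is also best possible. For $A=e^1(e^1)\tp$ we have
$\sigma=1$, and $E(e^2,e^1)\ge0$ forces $b_1\le-2$.

\item The entrywise sufficient condition of \cite[Theorem 7]{BN}, on which none
of the results above depends, can fail when $A$ has a negative diagonal entry.
The pair $A=-e^1(e^1)\tp$, $b=-2e^1$ satisfies its hypotheses, but
$E(e^1,e^2)=-2$. For this matrix Corollary~\ref{cor:z} gives a valid
sufficient condition, namely $b_1\le0$ and $b_i\le-2$ for $i\ne1$.
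\end{enumerate}

For fixed $A$ and $K$, condition \eqref{eq:test} shows that the admissible
vectors $b$ form a closed convex set. Corollary~\ref{cor:z} identifies this set
on the orthant when $A$ is a Z-matrix with a multiple least eigenvalue. The
problem raised in \cite{BN} of describing it explicitly for general matrices, or
for the Lorentz cone, is not settled here.

\end{document}
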